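# The Length of Adaptive Routes under Time-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When travel times are random and the traveler can react to them, an optimal trip may contain loops. Existing bounds on the length of such a trip depend on the time scale of the problem. We show that stochastic consistency alone bounds the length of a near-optimal trip, and we determine its order of growth. In every stochastically consistent network with $n$ nodes, and for every nonincreasing utility with values in $[0,1]$, some $\varepsilon$-optimal policy traverses at most $\exp(O(\sqrt{n\log(n/\varepsilon)}))$ edges, for $\varepsilon\ge 2^{-n}$. Conversely, some periodic bus networks require $\exp(\Omega(\sqrt{n\log(1/\varepsilon)}))$ edges. The same bounds govern the size of the smallest $\varepsilon$-optimal routing table, and we give a priority-first algorithm that attains them. When travel times do not depend on the time of departure, polynomially many edges suffice.

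## 1 INTRODUCTION

Shortest-path algorithms rest on the fact that a good route through $n$ nodes needs at most $n-1$ edges. This remains true for time-dependent travel times, provided that leaving later never means arriving earlier (Kaufman & Smith 1993). Wellman, Ford, and Larson (1995) formulated the stochastic version of this proviso, *stochastic consistency*, and used it to plan fixed paths. They also gave a dynamic program, Adaptive-Path, for a traveler who reads the clock at each node. It requires an acyclic network, and it relies on scheduled departures to keep the policy finite.

Cycles are a real obstacle, because an adaptive traveler can profit from returning to a node. Later algorithms handle them by bounding the trip through a time discretization or a minimum travel time. We ask instead for the stochastic counterpart of the number $n-1$: how many edges does a near-optimal trip need, whatever the timetable and the distributions? To our knowledge, it was not known that this number is finite. The answer is as follows, where $m$ is the number of edges in the network.

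| Travel times | Edges needed in the worst case |
|---|---|
| Deterministic and consistent | $n-1$ (known) |
| Random and time-invariant | polynomial in $n$, $m$, $1/\varepsilon$ (Theorem 5) |
| Random and stochastically consistent | $\exp(\Theta(\sqrt{n\log(1/\varepsilon)}))$ for $2^{-n}\le\varepsilon\le 1/n$ (Theorems 1 and 2) |

For $\varepsilon>1/n$, our bounds differ by a factor of at most $O(\sqrt{\log n})$ in the exponent.

Section 2 defines the problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives a planning algorithm that needs neither acyclicity nor a schedule, and Section 6 treats time-invariant costs. We close with related work and open questions.

## 2 ADAPTIVE PLANNING IN NETWORKS WITH CYCLES

Suppose that a traveler at station $A$ must reach the airport within 60 minutes. The road takes 40 or 90 minutes, with equal probability. A shuttle to station $B$ takes 5 or 15 minutes, also with equal probability. From $B$, the airport train takes 50 minutes and the ride back to $A$ takes 5. A policy that never revisits a node succeeds with probability at most $1/2$. The traveler succeeds with probability $3/4$ by trying the shuttle and, if it is slow, returning to $A$ and taking the road. Examples of this kind are given by Samaranayake, Blandin, and Bayen (2012).

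In general, a network has $n$ nodes, including a destination $d$, and $m$ directed edges. Parallel edges are allowed. Times lie in $[0,\infty]$. A traveler who takes edge $e$ at time $t$ arrives at the random time $A_e(t)=t+c_e(t)\ge t$, whose distribution given the past depends only on $e$ and $t$. The network is *stochastically consistent* if

$$\Pr(A_e(s)\le z)\ \ge\ \Pr(A_e(t)\le z)\qquad\text{for all } e,\ z,\text{ and } s\le t.$$

Equivalently, $E f(A_e(t))$ is nonincreasing in $t$ for every bounded nonincreasing $f$.

This covers any finite timetable with independent delays in which the traveler may wait, even if buses overtake one another. Make each departure a separate edge, with arrival time $\infty$ for those who miss it. Our main bound does not depend on $m$.

Reaching $d$ at time $t$ ends the trip and yields utility $u(t)\in[0,1]$, where $u$ is nonincreasing and $u(\infty)=0$. Giving up, or traveling forever, yields 0. A policy may use the whole history and may randomize.

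Let $V_i^k(t)$ be the best expected utility from node $i$ at time $t$ using at most $k$ edges. Then $V_d^k=u$, and for $i\ne d$ we have $V_i^0=0$ and

$$V_i^{k+1}(t)=\max\Big\{0,\ \max_{e=(i,j)}E\,V_j^k(A_e(t))\Big\}. \tag{1}$$

These functions are nonincreasing in $t$. By monotone convergence, the unrestricted optimum is $V=\lim_k V^k$.

Define the *horizon* $H(n,\varepsilon)$ as the least $k$ such that $V-V^k\le\varepsilon$ at every node and time, in every stochastically consistent network with at most $n$ nodes, for every utility. It is also the worst-case number of rounds that the iteration (1) needs to reach accuracy $\varepsilon$. Without consistency there is no such bound: a traveler who cannot wait may have to circle until an edge becomes fast.

## 3 THE HORIZON OF A CONSISTENT NETWORK

The value of each node is a curve that descends over time. The value of the traveler's current state is essentially a martingale, so it cannot keep falling without sometimes rising. Once above a given level, however, it can come down only when some node's curve crosses that level. With only $n$ curves, such crossings are scarce at most scales. A traveler who leaves a node is therefore often kept away for a long time, which limits the number of returns.

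### 3.1 TOLLS

Charge a toll $\delta>0$ for each edge. Let $W_i(t)=W_i^\delta(t)$ be the supremum of expected utility minus tolls over policies of bounded length. Passing to the limit in the analogue of (1) shows that each $W_i$ is nonincreasing, with values in $[0,1]$. Also $W_d=u$, and

$$W_i(t)=\max\Big\{0,\ \max_{e=(i,j)}E\,W_j(A_e(t))-\delta\Big\}\qquad(i\ne d).$$

Since $V^k-k\delta\le W^\delta\le V$ for every $k$, we have $W^\delta\to V$ as $\delta\to0$.

The *greedy policy* stops at $d$, or when $W_i(t)=0$, and otherwise takes a maximizing edge. Fix a starting state. Let $(i_k,t_k)$ be the state after $k$ steps, $N$ the number of steps, and $X_k=W_{i_k}(t_k)$ the traveler's *value*. Then $X_k-k\delta$, stopped at $N$, is a martingale.

The *ceiling* of the next step is $C_k=W_{i_{k+1}}(t_k)$. It is known before the step is taken. By monotonicity,

$$X_{k+1}\le C_k\qquad\text{and}\qquad C_k\ge X_k+\delta. \tag{2}$$

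The differences $C_k-X_{k+1}$ are disjoint portions of the total decrease of the $n$ functions $W_i$, so they sum to at most $n$. By (2), the first $k$ of them sum to at least $k\delta-1$. Hence $N\le(n+1)/\delta$ always.

The greedy policy therefore attains $W^\delta$. Evaluating it with no toll, and with a doubled toll, gives

$$V^{\lfloor (n+1)/\delta\rfloor}\ge W^\delta,\qquad W^\delta-W^{2\delta}\le\delta\,E N. \tag{3}$$

Our task is to show that $\delta\,EN$ is small when $\delta$ is small.

Say that level $a$ is *crossed* between times $t$ and $t'$ if $W_i(t)>a\ge W_i(t')$ for some node $i$.

**Lemma 1** *If the traveler takes a step with ceiling above $a$ at time $t$, and afterward has value at most $a$ at time $t'$, then $a$ is crossed between $t$ and $t'$.*

*Proof*: From that step on, consider the first arrival with value at most $a$. The step leading to it had ceiling above $a$, either by hypothesis or by (2). The node at which it arrives crosses $a$. QED.

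### 3.2 QUIET INTERVALS

Let $\delta=2^{-K}$. In this subsection and the next, **we measure values in units of $\delta$**, so that they lie in $[0,2^K]$ and the toll is 1. Let $M\ge64$ be a power of two, put $q=\lfloor K/M\rfloor$, and assume that

$$q\ge\max\{9,\ 2048\,n/M^2\}. \tag{4}$$

Fix a node $j\neq d$, whose descending value will serve as a clock. For real $a$ and $x$, define

$$R(a,x)=\max_{t\,:\,W_j(t)\le x}\#\{i: W_i(t)>a\},$$

with the maximum over an empty set equal to 0. The function $R$ takes values in $\{0,\dots,n\}$. It is nonincreasing in $a$ and nondecreasing in $x$. We will use the following property.

> $(\ast)$ If $R(a,b)=R(a,b')$, $t\le t'$, $W_j(t)\le b$, and $W_j(t')>b'$, then $a$ is not crossed between $t$ and $t'$.

Indeed, at most $R(a,b)$ nodes are above $a$ at time $t$. Every time with $W_j\le b'$ comes after $t'$, so at least $R(a,b')$ nodes are above $a$ at time $t'$.

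A *dyadic interval* is an interval $I=(b-s,b]\subseteq(0,2^K]$ with $s\in\{1,2,4,\dots,2^K\}$ and $b$ a multiple of $s$. Its *levels* are the numbers $a\in(b+Ms,\,b+2Ms]$. Call $I$ *quiet* if $R(a,b)=R(a,b-2s)$ for at least one of its levels $a$, and *noisy* otherwise.

A *cell* is a dyadic interval of length 1. It is *good* if at least $qM/2$ of the dyadic intervals containing it are quiet, and *bad* otherwise.

**Lemma 2** *The fraction of cells that are bad is at most $e^{-q/32}$.*

*Proof*: Put $\rho(I)=R(b+2Ms,\,b-2s)$. If $I'=(b'-s',b']$ is a proper dyadic subinterval of $I$, then $b'+2Ms'\le b+Ms$ and $b'-2s'\ge b-2s$. So for every level $a$ of $I$,

$$\rho(I)\le R(a,b-2s)\le\rho(I'). \tag{5}$$

Let $\Delta=M^2/256$, and fix a dyadic interval $I^*=(b^*-s^*,b^*]$. Call a dyadic subinterval $I=(b-s,b]$ *marked* for $I^*$ if $s\le s^*/M$, $I$ is noisy, and $R(a,b-2s)<\rho(I^*)+\Delta$ for all levels $a$ of $I$. We first bound the total length of the marked intervals.

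Suppose that $a$ is a level of a marked interval $I$, and let $r=R(a,b-2s)+1$. By (5), $r$ is one of the $\Delta$ integers $\rho(I^*)+1,\dots,\rho(I^*)+\Delta$. Since $I$ is noisy, the number

$$x(a,r)=\inf\{x:R(a,x)\ge r\}$$

lies in $[b-2s,b]$. Hence $Ms<a-x(a,r)\le(2M+2)s$. Given $a$ and $r$, this leaves at most two choices for $s$, and then at most three for $b$. So each $a$ is a level of at most $6\Delta$ marked intervals.

All these levels lie in $(b^*-s^*,\,b^*+2s^*]$, and the levels of $I$ form an interval of length $Ms$. Integrating over $a$ gives

$$\sum_{I\text{ marked}}|I|\ \le\ \frac{18\Delta s^*}{M}\ \le\ \frac{Ms^*}{8}. \tag{6}$$

Now choose a cell uniformly at random, and let $I_0\supset I_1\supset\dots\supset I_K$ be the dyadic intervals containing it. For $0\le p<q$, *block* $p$ consists of the $M$ intervals $I_{pM},\dots,I_{(p+1)M-1}$.

Call block $p$ *steep* if $\rho(I_{(p+1)M})\ge\rho(I_{pM})+\Delta$. By (5), $\rho$ is nondecreasing along the chain. So by (4), at most $n/\Delta\le q/8$ blocks are steep.

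Let $Z_p$ count the intervals of block $p$ that are marked for $I_{pM}$. If the block is not steep, (5) shows that all its noisy intervals are marked, except possibly among the first $\log_2M\le M/8$. The blocks therefore contain at most $qM/4+\sum_pZ_p$ noisy intervals in all. A bad cell must have $\sum_pZ_p>qM/4$.

The variable $Z_p/M$ lies in $[0,1]$ and is determined by $I_{(p+1)M}$. By (6), its conditional expectation given $I_{pM}$ is at most $1/8$. The martingale form of Hoeffding's inequality (Hoeffding 1963) gives

$$\Pr\Big(\sum_pZ_p/M>q/4\Big)\le\exp\big(-2(q/8)^2/q\big)=e^{-q/32}.$$

QED.

### 3.3 EXCURSIONS

Consider a departure from $j$ with value $x$. Let $J\ge0$ be $x$ minus the traveler's value at the next visit to $j$, with $J=\infty$ if there is no such visit.

**Lemma 3** *If $x$ lies in a good cell, then $E\min(J,2^K)\ge e^{q/9}-1$, conditionally on the history up to the departure.*

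*Proof*: Let $(b-s,b]$ be a quiet interval containing $x$. Choose one of its levels $a$ with $R(a,b)=R(a,b-2s)$. Then $1\le a-x\le(2M+1)s$.

Count steps from the departure. Stop at the return to $j$, at the end of the trip, or just before a step with ceiling above $a$, whichever comes first. Let $\tau$ be the number of steps taken. By (2), $X_\tau\le a$.

If $J\le s$, the value on return exceeds $b-2s$. By $(\ast)$, level $a$ is not crossed during the excursion. By Lemma 1, no step of the excursion has ceiling above $a$. Thus $X_\tau=x-J$ on this event, and optional stopping gives

$$E\tau=E[X_\tau-x]\le(a-x)\Pr(J>s)-E[J;\,J\le s].$$

Whether $\tau=0$ is determined at the departure. If $\tau\ge1$, we obtain

$$1+E[J;\,J\le s]\le(a-x)\Pr(J>s).$$

If $\tau=0$, then $\Pr(J>s)=1$, and this inequality holds because $a-x\ge1$.

Put $\mu(s)=1+E\min(J,s)$. We have shown that $\mu(s)\le(2M+2)\,s\Pr(J>s)$. Consequently,

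$$\mu(s)-\mu(s/2)\ \ge\ \frac s2\Pr(J>s)\ \ge\ \frac{\mu(s)}{4M+4},$$

and so $\mu(s)\ge e^{1/(4M+4)}\mu(s/2)$. This holds for at least $qM/2$ of the lengths $s=1,2,\dots,2^K$. Since $\mu$ is nondecreasing and at least 1, we get $\mu(2^K)\ge e^{qM/(8M+8)}\ge e^{q/9}$. QED.

### 3.4 THE UPPER BOUND

**Theorem 1** *For $n\ge2$ and $0<\varepsilon\le1/2$,*

$$H(n,\varepsilon)\le(n/\varepsilon)^{O(1)}\exp\Big(O\big(\sqrt{n\log(n/\varepsilon)}\big)\Big).$$

*When $\varepsilon\ge2^{-n}$, the first factor can be absorbed into the second.*

*Proof*: Assume (4), and count the departures from a node $j$, still in units of $\delta$.

Over all these departures, the finite values of $J$ sum to at most $2^K$, and at most one $J$ is infinite. By Lemma 3, the expected number of departures from good cells is at most $2^{K+1}/(e^{q/9}-1)\le4\cdot2^Ke^{-q/9}$.

A departure from any cell $(b-1,b]$ has ceiling above $b$, by (2). By Lemma 1, level $b$ is crossed between any two consecutive departures from that cell. Each node crosses $b$ at most once, so a cell accounts for at most $n+1$ departures. By Lemma 2, the bad cells account for at most $(n+1)2^Ke^{-q/32}$.

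Summing over $j$ gives

$$\delta\,EN\le6n^2e^{-q/32}. \tag{7}$$

Return to the original units. Let $q_0=\lceil32\ln(20000\,n^3/\varepsilon)\rceil$, and let $M$ be the least power of two that is at least $\max\{64,\sqrt{2048\,n/q_0}\}$. Then $M\le64+91\sqrt{n/q_0}\le95n$.

Put $K_0=q_0M$. Condition (4) holds for every $K>K_0$, and each value of $q$ arises from at most $M$ values of $K$. Telescoping the second inequality of (3) and using (7),

$$V-W^{2^{-K_0}}\le6n^2M\sum_{q\ge q_0}e^{-q/32}\le198\,n^2Me^{-q_0/32}\le\varepsilon.$$

The first inequality of (3) now gives $H(n,\varepsilon)\le(n+1)2^{K_0}$, where $K_0\le64q_0+91\sqrt{nq_0}$. QED.

## 4 NETWORKS THAT REQUIRE LONG TRIPS

### 4.1 THE LADDER

We construct a bus network in which the traveler must make many connections in a row. After a missed connection, starting over is better than waiting.

Choose positive integers $g$, $L$, and $\kappa$, and put

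$$K=gL,\qquad M=2g(1+\kappa^2)+2,\qquad w_k=2^{k+\lfloor k/g\rfloor}.$$

The origin $o$ forms layer 0, and $d$ forms layer $K+1$. These two nodes are always *open*. Each layer $k=1,\dots,K$ has $M$ nodes, numbered $0,\dots,M-1$. Node $c$ of layer $k$ is open at integer time $t$ if $\lfloor t/w_k\rfloor\equiv c\pmod M$.

Edges join every node of each layer to every node of the next. A bus leaves along such an edge at each integer time when both ends are open. The traveler boards the next one, and arrives at time $\infty$ if there is none.

A ride into layer $k\le K$ is *on time* or *late*, with equal probability, and takes time 0 or $w_k$ respectively. A ride into $d$ takes time 0. Every node in layers $1,\dots,K$ also has a return edge to $o$, which is always available and takes time 0.[^1]

The network has $KM+2$ nodes. It is stochastically consistent, because the boarding time is nondecreasing in $t$ and the ride time is independent of it. After an on-time ride, the traveler's node is open. After a late ride into layer $k$, it stays closed for at least $(M-2)w_k$ more time units.

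The utility is $u(t)=\gamma^t$, where $\gamma=1-\beta$ and $\beta=1/(2g\kappa w_K)$.

[^1]: Zero durations are only a convenience. Represent time $t$ in layer $k$ by $(K+2)t+k$, let late rides end at $(K+2)(t+w_k)-1$, and let all other rides take one unit. With the utility rescaled accordingly, the retry policy below is unaffected and no policy gains.

### 4.2 THE LOWER BOUND

**Theorem 2**

*(a) For all sufficiently large $n$ and $2^{-n}\le\varepsilon\le1/32$,*

$$H(n,\varepsilon)\ge\exp\Big(\Omega\big(\sqrt{n\log(1/\varepsilon)}\big)\Big).$$

*(b) For every fixed $\eta>0$, there are stochastically consistent networks with at most $n$ nodes in which some policy meets a deadline with probability at least $1-\eta$, while every policy with at most $2^{c\sqrt n}$ edges meets it with probability at most $\eta$. Here $c=c(\eta)>0$ and $n$ is sufficiently large.*

*Proof*: Consider the *retry policy*. At the origin, or after an on-time ride, it rides at once to the open node of the next layer. After a late ride, it returns to $o$.

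Let $z_k$ be the expectation of $\gamma^t$ at the first on-time arrival in layer $k$. Then $z_0=1$ and $z_k=z_{k-1}(1+\gamma^{w_k}z_k)/2$. So $y_k=1/z_k$ satisfies

$$y_k=2y_{k-1}-\gamma^{w_k}.$$

Using $1-\gamma^w\le\beta w$, we get

$$0\le y_k-1\le\beta\sum_{i=1}^k2^{k-i}w_i\le2g\beta w_k.$$

In particular,

$$V_o(0)\ge1/y_K,\qquad 1\le y_K\le1+1/\kappa. \tag{8}$$

To bound the value of short trips, put $\sigma=2g\kappa^2\beta=\kappa2^{-K-L}$ and $Y_k=y_k+2^k\sigma$. Then

$$Y_0=1+\sigma,\qquad Y_k=2Y_{k-1}-\gamma^{w_k},\qquad1\le Y_k\le1+\beta(M-2)w_k.$$

Since $\gamma^x(1+\beta x)\le1$ for $x\ge0$, it follows that $\gamma^{(M-2)w_k}Y_k\le1$.

Give the traveler a *weight*. It is $Y_k$ after an on-time ride into layer $k$, it is $Y_K$ at $d$, and it is 1 at $o$ or after a late ride. At time $t$, after $r$ departures from $o$, define

$$\Psi=(1+\sigma)^{-r}\,\gamma^t\cdot\text{weight}.$$

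If the traveler boards a bus out of layer $k$ at time $t'$, the expectation of $\gamma^t\cdot\text{weight}$ on arrival is $\gamma^{t'}Y_k$. We check that no move increases $\Psi$ in expectation.

- Leaving the origin, the factor $Y_0$ cancels against the new factor $(1+\sigma)^{-1}$.
- Continuing after an on-time ride, the weight is already $Y_k$.
- Continuing after a late ride, the wait contributes a factor of at most $\gamma^{(M-2)w_k}\le1/Y_k$.
- Returning to the origin resets the weight to 1.

Thus $\Psi$ is a nonnegative supermartingale under every policy, with initial value 1. A trip of at most $h$ edges has $r\le h$, so

$$V_o^h(0)\le\frac{(1+\sigma)^h}{Y_K}\le\frac{e^{\sigma h}}{y_K+\kappa2^{-L}}. \tag{9}$$

For (a), take $\kappa=1$ and write $x=2^{-L}$. If $h\le2^K/8$, then $e^{\sigma h}\le1+x/4$. By (8) and (9),

$$V_o(0)-V_o^h(0)\ge\frac{x-xy_K/4}{y_K(y_K+x)}\ge\frac x{10}.$$

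Choose

$$L=\min\Big\{\lfloor\log_2(1/\varepsilon)\rfloor-4,\ \Big\lfloor\frac{n-3}{6}\Big\rfloor\Big\},\qquad g=\Big\lfloor\sqrt{\frac{n-3}{6L}}\Big\rfloor.$$

Then $x/10>\varepsilon$, the ladder has at most $6g^2L+2<n$ nodes, and $K=\Omega(\sqrt{n\log(1/\varepsilon)})$.

For (b), take $L=1$ and $\kappa=\lceil6/\eta\rceil$. The ladder has $O(\kappa^2g^2)$ nodes. By (8), $V_o(0)\ge1-1/\kappa$. By (9), $V_o^h(0)\le2e/\kappa\le\eta$ for $h\le2^{g+1}/\kappa$.

It remains to replace the utility by a deadline $D$. Append an edge from $d$ to a new destination. Taken at $t\le D$, it arrives at $D$ with probability $\gamma^t$, and otherwise at $D+1$. Taken later, it arrives at $\max(t,D+1)$. This edge is stochastically consistent. Bound (9) still holds, and (8) changes by at most $\gamma^D$, which we make as small as needed. QED.

### 4.3 THE SIZE OF POLICIES

A *routing table* partitions time into intervals at each node, and assigns each interval an outgoing edge or the instruction to give up. This is the form of policy produced by Adaptive-Path. Its *size* is the total number of intervals. A small table can generate a very long trip, but it cannot profit from doing so.

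**Theorem 3** *In a stochastically consistent network, a routing table of size $P$ has expected utility at most $V^{nP}$. Hence, for $n$ and $\varepsilon$ as in Theorem 2(a), some networks require $\varepsilon$-optimal tables of size $\exp(\Omega(\sqrt{n\log(1/\varepsilon)}))$.*

*Proof*: The common refinement of the partitions has at most $P$ intervals, which we call *phases*. We show by induction that the table earns at most $V^{np}$ from any state in the $p$th phase from the end.

Within a phase, each node has a fixed successor. If the sequence of successors ends, imitate the table until the trip or the phase ends. This takes at most $n-1$ edges, after which the induction hypothesis applies.

Otherwise, the sequence enters a cycle $\Gamma$, and reaches every node of $\Gamma$ within $n-1$ edges. From a node of $\Gamma$, the table earns nothing until the phase ends. So it earns at most

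$$v=\max_{j\in\Gamma}\ \sup_{t'\text{ after the phase}}V_j^{n(p-1)}(t'),$$

where $v=0$ in the last phase. Let $j^*$ attain the maximum. By monotonicity, $V_{j^*}^{n(p-1)}(t)\ge v$ throughout the phase. Imitate the table until it reaches $j^*$ or the phase ends, and then act optimally with $n(p-1)$ edges. This does at least as well as the table. QED.

## 5 PRIORITY-FIRST POLICY CONSTRUCTION

The following algorithm, **PFS-Policy**, builds a routing table backward in time. Times are now integers, and $u(t)=0$ for $t>D$. The algorithm only evaluates $u$ and the probabilities $\Pr(A_e(t)\le z)$, so $D$ may be exponentially large.

**Input**: a stochastically consistent network, a utility $u$, and a precision $\delta$ with $1/\delta$ an integer.

**Output**: a routing table.

**Data structures**:

- A nonincreasing step function $U_i$ for each node, with current *height* $\ell_i=U_i(0)$.
- A priority queue of edges $e=(i,j)$ with $i\ne d$. The *key* of $e$ is the largest $t\in\{0,\dots,D\}$ with $E\,U_j(A_e(t))\ge\ell_i+2\delta$. Edges with no such $t$ are left out.

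**Procedure**:

1. Let $U_d$ be $u$ rounded down to multiples of $\delta$. Let every other $U_i$ be zero. Compute all keys.
2. If the queue is empty, go to step 4. Otherwise select an edge $e=(i,j)$ with the largest key $t$.
3. Add $\delta$ to $U_i$ on $[0,t]$, and record $(t,e)$ at $i$. Recompute the keys of the edges into and out of $i$. Go to step 2.
4. At node $i$ and time $t$, prescribe the edge of the last record made at $i$ whose time is at least $t$. If there is none, give up.

**Theorem 4** *PFS-Policy uses $O(m\delta^{-2}\log(2mD))$ evaluations and arithmetic operations, and returns a table of size at most $n/\delta$. From every state, the table earns at least $V^k-(2k+1)\delta$, for every $k$. In particular, for $2^{-n}\le\varepsilon\le1/2$, an $\varepsilon$-optimal table can be found in*

$$m\log(2mD)\cdot\exp\Big(O\big(\sqrt{n\log(n/\varepsilon)}\big)\Big)$$

*operations.*

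*Proof*: No height exceeds 1, and a node is raised only if $\ell_i+2\delta\le1$. So each node is raised fewer than $1/\delta$ times, and each key is computed $O(1/\delta)$ times. By stochastic consistency, a key can be found by binary search. Each expectation is a sum of at most $1/\delta$ cumulative probabilities. This proves the bounds on time and size.

A raise at time $t$ does not change $E\,U_j(A_e(t'))$ for any $t'>t$, and heights only increase. So the selected keys are nonincreasing. Below, $U$ denotes the final functions.

Suppose that the table prescribes $e=(i,j)$ at $(i,t)$. Then $U_i(t)$ equals the height of $i$ just after the corresponding record, whose time is at least $t$. By stochastic consistency, and because the functions only grow,

$$E\,U_j(A_e(t))\ge U_i(t)+\delta.$$

Along the trip, $U$ is thus a bounded submartingale with drift at least $\delta$ per step. The trip ends almost surely, and its expected utility is at least the initial value of $U$.

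Next, fix $t\le D$, and consider the moment when all raises at times at least $t$ have been made. The functions are then final on $[t,\infty]$, each $\ell_i$ with $i\neq d$ equals $U_i(t)$, and no key is at least $t$. So every edge $e=(i,j)$ with $i\ne d$ satisfies

$$E\,U_j(A_e(t))<U_i(t)+2\delta.$$

Induction using (1) gives $V^k\le U+(2k+1)\delta$.

Finally, let $k$ be the bound of Theorem 1 on $H(n,\varepsilon/2)$, and take $1/\delta=\lceil(4k+2)/\varepsilon\rceil$. QED.

The deadline version of the ladder has integer times, with $\log D$ polynomial in $n$. By Theorem 3, for $2^{-n}\le\varepsilon\le1/n$, no algorithm that writes out a routing table can improve this running time by more than a constant factor in the exponent.

## 6 TIME-INVARIANT COSTS

The ladder depends on its timetable. We now show that time dependence is necessary for such examples.

**Theorem 5** *If the distribution of each $c_e(t)$ does not depend on $t$, then $V-V^k\le\varepsilon$ for some $k=O(n^2m^5\varepsilon^{-2}\log(2/\varepsilon))$.*

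*Proof*: Fix any policy of bounded length, and call someone who follows it the *guide*. We describe a traveler who simulates the guide, uses at most $k$ edges, and with probability at least $1-\varepsilon$ arrives no later.

Put $\eta=\varepsilon/(3m)$ and $S=\lceil(2m+8\ln(1/\eta))/\eta\rceil$. Draw $Q$ uniformly from $\{1,\dots,\lceil(S+1)/\eta\rceil\}$, independently of the guide. Choose quantiles $h_e$ with

$$\Pr(c_e>h_e)\le\eta\le\Pr(c_e\ge h_e),$$

and number the edges so that $h_1\le\dots\le h_m$.

An *$e$-loop* is a closed contiguous subwalk whose highest-numbered edge is $e$. Let $\lambda_e$ be the maximum number of $e$-loops, no two sharing a step, in the guide's walk so far. It increases by at most one per step. Let $\theta$ be the largest $e$ with $\lambda_e\ge Q$, or 0 if there is none.

*The policy.* The traveler accompanies the guide on a step along $e$ if $e>\theta$ before the step, and otherwise stays behind. After each maximal *run* of unaccompanied steps, the traveler catches up along a simple path made of edges of that run. The path avoids the current edge $\theta$ if possible. If the guide gives up, so does the traveler.

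Let $c_{e,1},c_{e,2},\dots$ be independent samples of $c_e$. The guide's $r$th traversal of $e$ costs $c_{e,r}$. On an accompanied step, the two share the sample. When catching up along $e$, the traveler uses the sample that the guide would use *next* on $e$.

Each sample used by the traveler is previously unseen. This is because a catch-up uses $e$ only if the guide has traversed $e$ since the preceding catch-up, and because an edge with $e\le\theta$ is never accompanied again. So the traveler can implement the policy by recording real travel times for the guide's use. Any other sample that the guide needs is *simulated* with private randomness.

*Length.* Consider a stretch of the guide's steps taken with the same $\theta$. It contains at most $Q$ disjoint $e$-loops for each $e>\theta$. Cut it into pieces by deleting all occurrences of edge $m$, then $m-1$, and so on down to $\theta+1$. A piece may be a single node. Let $\Phi$ be the sum over pieces of their numbers of distinct nodes. Initially $\Phi\le n$.

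When $e$ is deleted, a piece with $\nu\ge2$ occurrences of $e$ raises $\Phi$ by at most $\nu n\le2n(\nu-1)$, and it contains $\nu-1$ disjoint $e$-loops. A piece with one occurrence raises $\Phi$ by at most $n$, and only if it contains an $e$-loop. So deleting $e$ raises $\Phi$ by at most $2nQ$.

The final number of pieces is at most $\Phi$, so the stretch has at most $n+2nmQ$ accompanied steps. There are at most $m+1$ stretches, and each catch-up has fewer than $n$ edges. The traveler therefore uses $O(n^2m^2Q)$ edges, which is within the stated bound.

*Arrival time.* Let $N_e$ be the guide's total number of traversals of $e$. Each of the following events has probability at most $m\eta=\varepsilon/3$.

1. Some final $\lambda_e$ lies in $[Q,Q+S]$. Here we use that $Q$ is independent of the guide.
2. Some $c_{e,N_e+1}$ exceeds $h_e$. These samples are independent of the guide's walk.
3. For some $e$, at least $S$ samples are simulated, and fewer than $m$ of the first $S$ are at least $h_e$. The simulated samples are fresh draws, so Chernoff's bound gives $e^{-S\eta/8}\le\eta$ for each $e$.

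Suppose that none of these occurs and that the guide reaches $d$. Let $f$ be the final value of $\theta$. If $f=0$, the two arrive together.

Otherwise, $\lambda_f=Q$ when $\theta$ first equals $f$, and $\lambda_f\ge Q+S+1$ at the end. The intervening walk contains at least $S$ disjoint $f$-loops, each lying within one run. A run with $\nu$ occurrences of $f$ and $\lambda$ of these loops has a catch-up that uses $f$ at most $\nu-\lambda$ times. For $\nu>\lambda$ this holds because the path is simple. For $\nu=\lambda$, deleting the loops shows that $f$ can be avoided.

Hence at least $S$ of the guide's samples on $f$ are simulated. They cost the guide at least $mh_f$ and the traveler nothing. The only samples paid by the traveler but not by the guide are among the $c_{e,N_e+1}$ with $e\le f$, and these total at most $mh_f$. So the traveler arrives no later than the guide. QED.

Thus, for time-invariant costs, the iteration (1) reaches accuracy $\varepsilon$ in polynomially many rounds, and PFS-Policy can be run with polynomial $1/\delta$.

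## 7 RELATED WORK

Hall (1986) showed that adaptive routes can outperform fixed paths under random time-dependent travel times. Wellman, Ford, and Larson (1995) introduced stochastic consistency, and their Adaptive-Path is our starting point. Miller-Hooks and Mahmassani (2000) compute adaptive policies for expected travel time over a discretized period.

For deadline utilities, the adaptive problem is known as stochastic on-time arrival. Fan, Kalaba, and Moore (2005) solve it by successive approximation, as in (1). Nie and Fan (2006) raise the question of finite convergence, and obtain it for a discretized algorithm. Samaranayake, Blandin, and Bayen (2012) exhibit optimal policies with loops. They give a label-setting algorithm based on a positive minimum travel time, and treat time-varying costs as well.

Flajolet, Blandin, and Jaillet (2018) show that optimal policies can cycle without bound, and give conditions on the utility that exclude this. The running time of their approximation scheme grows polynomially with the ratio of the time budget to the minimum travel time. Theorems 1 and 5 involve no such ratio.

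Rounding utilities instead of times, as PFS-Policy does, is an existing idea. Halman et al. (2014) develop it for monotone dynamic programs, and Hoy and Nikolova (2015) apply it to routing policies. Rounding errors accumulate from stage to stage, so the method needs a bound on the number of stages. Our contribution is to supply such a bound from consistency alone, and to show that it is essentially the best possible.

Among the tools, the length estimate (6) is a packing condition of the Carleson type familiar from harmonic analysis. Loop erasure and coupling through a stack of samples for each edge, used in Section 6, are standard in probability.

## 8 DISCUSSION AND EXTENSIONS

Randomness alone permits polynomially short near-optimal trips, and so does consistent time dependence alone. Together they can force trips of superpolynomial length, yet stochastic consistency keeps the length subexponential in the number of nodes. The upper bound uses consistency only to make the functions $W_i$ nonincreasing, so it applies to any model with that property.

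We leave three questions open. First, for constant $\varepsilon$, we place $\log H$ between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. The logarithm comes from the factors polynomial in $n$ in (7) and the summation after it, and we expect the lower bound to be the truth. Second, our optimality claim for PFS-Policy concerns algorithms that write out a routing table. We have not shown that estimating $V$ alone is as hard. Third, the ladder joins consecutive layers completely, and we do not know whether planar networks have a shorter horizon.
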